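# On exact learnability and predicate logic

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When concepts are relations definable in a background structure, one may ask whether the cost of learning them has a bound that holds for all structures. Maass and Turán [18] call a class of formulas *easy* if it has such a bound. Their main theorem says that first-order formulas of bounded size, over unary predicates and a single unary function, are easy for *PAC learning*. For the more demanding model of *equivalence queries* they prove easiness only for quantifier free formulas. In this paper we prove it for formulas with quantifiers, and then determine how far the result extends to other structures.

On the PAC side the theorem has been generalized a great deal. The VC-dimension of every formula is bounded on classes of bounded local clique-width (Grohe and Turán [13]) and on nowhere dense classes (Adler and Adler [1]). Almost optimal bounds on the number of types are given in [19] and [8], and learning algorithms in [5].

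Less is known about equivalence queries, because the definition in [18] requires every query to belong to the class being learned. The known methods enlarge this class. Grohe and Turán [13] use larger formulas as hypotheses on trees. Quantifier elimination for a unary function (Durand and Olive [9]) reduces the problem to the quantifier free case, but in a richer language. Chase and Freitag [7] learn any stable formula from an enlarged hypothesis class, and Hanneke, Livni and Moran [14] do so with majority votes. A vote multiplies the number of parameters by the number of voters, which in [14] is proportional to the dual VC-dimension. We show when no enlargement is needed, and we find the optimal number of parameters when one is.

Section 3 contains the main result. Over unary predicates and a single unary function, the formulas with given bounds on the quantifier rank, the term depth and the number $\ell$ of parameters are *easy for learning with equivalence queries*. The hypotheses obey *the same three bounds*, and the number of queries is *polynomial in $\ell$*. This implies the main theorem of [18].

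Section 4 proves easiness for further classes, including forests and outerplanar graphs. Here the polynomial bound can fail: undirected forests require $2^{\ell-1}$ queries.

Section 5 shows that hypotheses with $2\ell$ parameters suffice on every *monadically stable* class, whatever the formula and the number $n$ of its variables. The usual majority vote along a Morley sequence gives $(2n+1)\ell$. Among hereditary classes, the monadically stable ones are the only ones on which all formulas can be learned with boundedly many queries. Section 6 shows that $2\ell$ is optimal, already for planar graphs, and ends with a classification.

Throughout we count queries, not running time. We do not preserve the number of symbols, so a hypothesis may be longer than the target formula. The polynomial in Section 3 can be computed, but we give no closed form for it.

## 2 Preliminaries

Languages are finite, and $A$ denotes the universe of a structure $M$. A formula $\varphi(\mathbf x,\mathbf y)$ has *variables* $\mathbf x=(x_1,\dots,x_n)$ and *parameters* $\mathbf y$. Each value $\mathbf b$ of the parameters gives a *concept* $\{\mathbf a\in A^n: M\models\varphi(\mathbf a,\mathbf b)\}$. For a set $\Phi$ of formulas with $n$ variables, $\mathcal C_\Phi(M)$ is the class of all concepts obtained from its members.

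An *equivalence query* (Angluin [2]) proposes a hypothesis. The answer is *yes* if the hypothesis equals the target, and a counterexample otherwise. Learning ends with the answer *yes*. Let $\mathcal K$ be a class of structures. We say that $\Phi$ is *easy on $\mathcal K$ with hypotheses $\Psi$* if there is an $N$ such that, for every $M\in\mathcal K$, the class $\mathcal C_\Phi(M)$ can be learned with at most $N$ queries from $\mathcal C_\Psi(M)$. The notion of [18] is the case in which $\Psi=\Phi$ and $\mathcal K$ contains all structures.

A *mistake tree* is a complete binary tree whose inner nodes carry instances, such that every path from the root, read as a sequence of labelled examples, agrees with some concept. The *Littlestone dimension* is the largest depth of a mistake tree. It is at least the VC-dimension, and it is a lower bound for the number of queries with arbitrary hypotheses [17]. We use two further bounds.

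**(Q1)** (Chase and Freitag [7].) Let $\mathcal C$ have Littlestone dimension at most $D$, and let $k\ge2$. Suppose that $\mathcal H$ contains every set $X$ such that, on any $k$ instances, $X$ agrees with some member of $\mathcal C$. Then $k^D$ queries from $\mathcal H$ suffice to learn $\mathcal C$.

**(Q2)** (See [3].) Suppose that a set of labelled examples agrees with no hypothesis, and that there are $t$ concepts such that each example contradicts at most one of them. Then at least $t$ queries are needed. Indeed, the first $t-1$ queries can all be answered from this set.

We use *Fraïssé–Ehrenfeucht games* inside a single structure. If there is a function symbol, a bound $d\ge1$ on the depth of terms is fixed, and only atomic formulas obeying it are considered. A position is a possibly infinite set of pairs of elements. In each round Spoiler chooses one side of a new pair and Duplicator chooses the other. Duplicator wins if the two sides of the final position satisfy the same atomic formulas. For $B\subseteq A$ we write
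$$\mathbf a\equiv_{k,B}\mathbf a'$$
if she wins $k$ rounds from the position formed by the pairs $(a_i,a_i')$ and the pairs $(b,b)$, $b\in B$.

The following facts are standard (see Hodges [15]). The relation $\equiv_{k,B}$ is an equivalence relation, and it becomes finer as $k$ and $B$ grow. It holds between $\mathbf a$ and $\sigma(\mathbf a)$ whenever $\sigma$ is an automorphism fixing $B$ pointwise. For finite $B$ it has finitely many classes, and their unions are exactly the relations definable with quantifier rank at most $k$ and parameters from $B$. For fixed $k$ and $n$, writing out the game gives a single first-order formula, with a predicate for $B$, that defines $\equiv_{k,B}$ on $n$-tuples.

We close this section with an example showing that a polynomial bound cannot be expected from sparsity alone. It adapts the binary tree example of [7]. We claim that *on undirected forests, the quantifier free formulas with three variables and $\ell$ parameters need $2^{\ell-1}$ queries, if the hypotheses come from the same class.*

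Take vertices $p_1,\dots,p_\ell$. For every $i$ and every binary word $\alpha$ of length $i-1$, add a path $p_i,u_\alpha,v_\alpha$. Add a vertex $p_0$ adjacent to $u_\varepsilon$, where $\varepsilon$ is the empty word, and add isolated vertices $g,g',z_0,\dots,z_\ell$. The positive examples are $(p_i,g,g')$ for $0\le i\le\ell$. The negative examples are
$$(z_j,g,g')\ \ (0\le j\le\ell),\qquad (v_\alpha,v_{\alpha0},v_{\alpha1})\ \ (|\alpha|<\ell-1),\qquad (v_\alpha,g,g')\ \ (|\alpha|=\ell-1).$$

Suppose that a hypothesis with parameter set $B$, $|B|\le\ell$, agrees with these examples. Some $z_j$ is outside $B$, so every $p_i$ belongs to $B$ or has a neighbor in $B$. Thus $B$ consists of exactly one vertex from the closed neighborhood of each of $p_1,\dots,p_\ell$, and $u_\varepsilon\in B$ because of $p_0$. If $u_\alpha\in B$, then $v_\alpha\equiv_{0,B}p_{|\alpha|+1}$. For $|\alpha|<\ell-1$ this forces $u_{\alpha0}\in B$ or $u_{\alpha1}\in B$. For $|\alpha|=\ell-1$ it is a contradiction.

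On the other hand, for a word $\beta$ of length $\ell-1$, let $B_\beta$ consist of the $u_\alpha$ with $\alpha$ a prefix of $\beta$. The concept "$x_1$ has a neighbor in $B_\beta$, and $x_2,x_3$ have none" contradicts only the example $(v_\beta,g,g')$. The claim follows from (Q2).

## 3 First-order formulas over unary predicates and a single unary function are easy for learning with equivalence queries

Fix a language $\mathcal L$ consisting of finitely many unary predicates and one unary function $f$. Let $\Phi_{n,\ell,q,d}$ be the class of formulas with $n$ variables, at most $\ell$ parameters, quantifier rank at most $q$, and terms of depth at most $d$.

**Theorem 1** *For every $n$, $q$ and $d\ge1$ there is a polynomial $F$ such that, for every $\ell$ and every $\mathcal L$-structure $M$, the class $\mathcal C_{\Phi_{n,\ell,q,d}}(M)$ can be learned with at most $F(\ell)$ equivalence queries, all belonging to this class. The learner does not need to know $\ell$.*

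A formula of size at most $s$ belongs to $\Phi_{n,s,s,s}$. Hence the formulas of size at most $s$ have bounded VC-dimension, which gives Theorem 2 of [18]. The degree of $F$ must be at least $n$, since every subset of $B^n$ is definable without quantifiers from the parameters in $B$.

**Proof.** The learner will keep a set $B$ of parameters until it fails to distinguish a positive example from a negative one. The main point is that if $B$ fails on a pair of tuples, then it also fails on copies of this pair in general position, *for the same quantifier rank*. This is in the spirit of the equations of Pillay and Srour [21]. We first prove such a statement in the presence of many automorphisms.

Let $S\subseteq A$ be closed under $f$, possibly empty. A *branch* is a connected component of the graph on $A\setminus S$ with edges $\{u,f(u)\}$. Two elements lie in the same branch exactly when they have a common iterate outside $S$. The complement of a branch is closed under $f$.

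A branch $T$ is either closed under $f$, or all its elements have the same first iterate in $S$. In the second case this iterate is called the *foot* of $T$, and $\delta(u)$ denotes the number of steps from $u\in T$ to $S$.

Two different branches $T,T'$ are *twins* if some automorphism $g$ fixes $S$ pointwise and maps $T$ onto $T'$. The map that equals $g$ on $T$, equals $g^{-1}$ on $T'$, and fixes all other elements is then an automorphism. We call it an *exchange* of $T$ and $T'$.

**Lemma 2** *Suppose that a branch $T$ and infinitely many of its twins are disjoint from a set $B$ and from tuples $\mathbf a,\mathbf a'$. Let $C\subseteq T$. If $T$ has a foot $p$, assume that for each $c\in C$ there are $b\in B$ and $i\le\delta(c)$ with $f^i(b)=p$. Then*
$$\mathbf a\equiv_{k,B}\mathbf a'\quad\text{implies}\quad\mathbf a\equiv_{k,B\cup C}\mathbf a'.$$

**Proof of the lemma.** We use induction on $k$, for all $B$ and $C$ and for tuples of all lengths. We may assume $C\ne\emptyset$.

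For $k=0$ the only new formulas to check are $f^j(x)=f^{j'}(c)$ with $c\in C$. If $f^{j'}(c)\in T$, the formula is false for both tuples. Otherwise $T$ has a foot and $j'\ge\delta(c)$. With $b,i$ as in the assumption,
$$f^{j'}(c)=f^{j'-\delta(c)+i}(b).$$
The right side is a term of depth at most $d$ over $B$, so the two tuples agree on the formula.

Let $k\ge1$. By symmetry it is enough to find, for each $z$, an element $z'$ with $\mathbf az\equiv_{k-1,B\cup C}\mathbf a'z'$.

*Case 1: $z\notin T$.* Choose $z'$ with $\mathbf az\equiv_{k-1,B}\mathbf a'z'$. If $z'\in T$, replace it by its image under an exchange of $T$ with a twin disjoint from $B$ and $\mathbf a'$. Now $z'\notin T$, and the induction hypothesis applies to $\mathbf az$ and $\mathbf a'z'$.

*Case 2: $z\in T$ and $T$ has no foot.* The induction hypothesis for $C\cup\{z\}$ shows that $z'=z$ works.

In the remaining cases $z\in T$ and $T$ has a foot $p$. Put $m=\min_{c\in C}\delta(c)$ and $D=d2^{k-1}$. Choose $b\in B$ and $i\le m$ with $f^i(b)=p$.

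*Case 3: $\delta(z)\ge m-D$.* Let $w=f^{\min(i,D)}(b)$. For $j\le D$, repeated halving expresses $x=f^j(y)$ with quantifier rank at most $k-1$ and term depth at most $d$. So in the game for $\mathbf a\equiv_{k,B}\mathbf a'$, the only winning answer to the first move $w$ is $w$ itself. Therefore
$$\mathbf a\equiv_{k-1,B\cup\{w\}}\mathbf a'.$$
The element $w$ lies in no branch disjoint from $B$. Also, $f^{i'}(w)=p$ for $i'=\max(i-D,0)\le\delta(z)$. Hence the induction hypothesis applies to $B\cup\{w\}$ and $C\cup\{z\}$, and $z'=z$ works.

*Case 4: $\delta(z)<m-D$.* Let $\tau$ exchange $T$ with a twin $T'$ disjoint from $B$ and $\mathbf a$. We claim that
$$\mathbf az\equiv_{k-1,B\cup C}\mathbf a\,\tau(z).\tag{1}$$
Given (1), Case 1 applied to $\tau(z)$ provides the required $z'$.

To prove (1), keep $\delta$ on $T\cup T'$ and redefine it to be $0$ everywhere else. Then $\delta$ is invariant under $\tau$, and $\delta(f(u))=\max(\delta(u)-1,0)$ for all $u$. We show that Duplicator wins $j$ rounds from every position
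$$\{(x,\tau(x)):x\in X\}\cup\{(y,y):y\in Y\}$$
such that $\delta(y)-\delta(x)>d2^j$ for all $x\in X$ and $y\in Y$.

Let $j=0$. Atomic formulas involving only $X$, or only $Y$, are preserved. An atomic equation between a term in $x\in X$ and a term in $y\in Y$ would give $\delta(y)-d\le\delta(x)$. So it is false, and it is also false for $\tau(x)$ and $y$.

Let $j>0$, and suppose that Spoiler plays $u$ on the left. If $\delta(y)-\delta(u)>d2^{j-1}$ for all $y\in Y$, Duplicator adds $u$ to $X$. Otherwise $\delta(u)-\delta(x)>d2^{j-1}$ for all $x\in X$, and she adds $u$ to $Y$. A move $u$ on the right is treated in the same way, adding $\tau^{-1}(u)$ to $X$ in the first case. This preserves the condition, with $j-1$ in place of $j$.

Now (1) follows by taking $j=k-1$, $Y=C$, and letting $X$ consist of $B$, $z$ and the entries of $\mathbf a$. □

Next we derive a finite statement that holds in every structure. Consider at least two $2n$-tuples $\mathbf u_j=\mathbf a_j\mathbf a_j'$, and a number $R$. A *place* is a pair $(s,i)$ with $1\le s\le2n$ and $0\le i\le R$. The *value* of $\mathbf u_j$ at this place is $f^i(u_{j,s})$. A place is *common* if all the tuples have the same value there. The *petal* of $\mathbf u_j$ is the set of its values at the other places.

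The tuples form an *$R$-sunflower* if

- they satisfy the same parameter free formulas of quantifier rank at most $R$ and term depth at most $d$, and
- their petals are pairwise disjoint and contain no value of a common place.

Any two or more members of an $R$-sunflower form an $R$-sunflower with the same petals. A set $B$ *misses* a member if its petal contains no $f^i(b)$ with $b\in B$ and $i\le R$.

**Lemma 3** *There is an $R\ge2$, depending only on $\mathcal L,n,q,d$, such that the following holds in every structure. If $\mathbf u_0,\dots,\mathbf u_R$ is an $R$-sunflower and a set $B$, of any size, misses $\mathbf u_1,\dots,\mathbf u_R$, then*

*(a) $\mathbf a_1\equiv_{q,B}\mathbf a_2$;*

*(b) $\mathbf a_0\equiv_{q,B}\mathbf a_0'$ implies $\mathbf a_1\equiv_{q,B}\mathbf a_1'$.*

**Proof of the lemma.** Add to $\mathcal L$ a predicate for $B$ and constants for $\mathbf u_0,\mathbf u_1,\dots$. The assumption is expressed by a sentence $\Gamma_R$, and $\Gamma_{R+1}$ implies $\Gamma_R$. The conclusion is expressed by a sentence that does not depend on $R$. By compactness it suffices to prove the conclusion in a model of all the $\Gamma_R$. (A suitable $R$ can then be found by enumerating proofs.)

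In such a model all the $\mathbf u_j$ have the same $\mathcal L$-type, since deep terms can be removed with quantifiers. Pass to an elementary extension in the expanded language whose $\mathcal L$-reduct is strongly $\omega$-homogeneous, for example a special model [15, Chapter 10]. There are then $\mathcal L$-automorphisms $g_j$ with $g_j(\mathbf u_0)=\mathbf u_j$, where $g_0$ is the identity.

Places now range over all $i\ge0$. Let $S$ be the set of values of the common places. It is closed under $f$, and every $g_j$ fixes it pointwise. Let $T_1,\dots,T_m$ be the branches that contain entries of $\mathbf u_0$, and put $T_e^j=g_j(T_e)$.

If entries of $\mathbf u_j$ and $\mathbf u_{j'}$, $j\ne j'$, were in the same branch, they would have a common iterate lying in both petals. Hence the branches $T_e^j$ are all different, and those with the same $e$ are twins. Likewise, every element of $T_e^j$ has an iterate in the petal of $\mathbf u_j$. So $B$ is disjoint from $T^j_e$ for $j\ge1$.

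Use $g_2g_1^{-1}$ to exchange $T_e^1$ and $T_e^2$ for all $e$. The resulting automorphism fixes $B$ pointwise and maps $\mathbf u_1$ to $\mathbf u_2$. This proves (a).

For (b), assume $\mathbf a_0\equiv_{q,B}\mathbf a_0'$, and put $C_e=g_1(B\cap T_e^0)\subseteq T_e^1$. If $T_e^1$ has a foot $p$ and $c=g_1(b)\in C_e$, then $f^{\delta(c)}(b)=p$. We can therefore apply Lemma 2 for $e=1,\dots,m$ in turn, with the branch $T_e^1$ and its twins $T_e^j$, $j\ge2$. This gives
$$\mathbf a_0\equiv_{q,\,B\cup C_1\cup\dots\cup C_m}\mathbf a_0'.$$
Let $\sigma$ exchange $T_e^0$ and $T_e^1$ for all $e$, using $g_1$. Then $\sigma(B)\subseteq B\cup C_1\cup\dots\cup C_m$, so $\mathbf a_0\equiv_{q,\sigma(B)}\mathbf a_0'$. Applying the involution $\sigma$ gives $\mathbf a_1\equiv_{q,B}\mathbf a_1'$. □

Fix this $R$. Let $W=2n(R+1)$ be the number of places, and put $K=(R+1)(\ell+1)$. A set of at most $\ell$ elements misses at least $R+1$ members of any $R$-sunflower with $K$ members.

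There is a polynomial $N=N(\ell)$ such that every sequence of $N$ tuples of length $2n$ contains an $R$-sunflower with $K$ members. To see this, first keep a constant fraction of the tuples that satisfy the same formulas of rank at most $R$ and have the same number of distinct values. Put $K'=(W+1)^WK$. If more than $W!\,(K')^{W+1}$ tuples remain, then either $K'$ of them have the same set of values, or the Erdős–Rado lemma [10] applies to the distinct sets of values. In both cases we get $K'$ tuples whose sets of values intersect pairwise in the same set $Z$. At least $K$ of these tuples agree on which element of $Z$, if any, occupies each place. They form an $R$-sunflower.

We draw two consequences.

(i) *If $|B|\le\ell$, then $\equiv_{q,B}$ has fewer than $N$ classes on $A^n$.* Otherwise take $N$ pairwise inequivalent tuples $\mathbf a_j$ and find a sunflower with $K$ members among the tuples $\mathbf a_j\mathbf a_j$. The members missed by $B$ contradict Lemma 3(a).

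(ii) *There is no sequence $(B_j,\mathbf a_j,\mathbf a_j')$, $1\le j\le N$, with $|B_j|\le\ell$, such that*
$$\mathbf a_j\equiv_{q,B_j}\mathbf a_j'\quad\text{and}\quad\mathbf a_i\not\equiv_{q,B_j}\mathbf a_i'\ \text{ for all }i<j.$$
Otherwise find a sunflower with $K$ members among the tuples $\mathbf a_j\mathbf a_j'$, and let $j$ be the index of its last member. The set $B_j$ misses at least $R$ earlier members. This contradicts Lemma 3(b), with the last member in the role of $\mathbf u_0$.

The learning algorithm follows the semi-ladder method of Fabiański, Pilipczuk, Siebertz and Toruńczyk [11]. Call a set $B$ *adequate* if no positive counterexample received so far is $\equiv_{q,B}$-equivalent to a negative one. The algorithm works in phases. At the start of a phase it chooses an adequate set $B$ of minimum size. As long as $B$ remains adequate, it asks the union of those $\equiv_{q,B}$-classes that contain a positive counterexample.

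The parameters of the target always form an adequate set. Hence $|B|\le\ell$, and every query belongs to $\mathcal C_{\Phi_{n,\ell,q,d}}(M)$.

A negative counterexample ends the phase, and a positive one lies in a new class. By (i), a phase has at most $N$ queries. A phase that ends without success yields a positive and a negative example that its set does not distinguish, and all later sets distinguish them. By (ii), fewer than $N$ phases end in this way. Thus $F(\ell)=N(\ell)^2$ queries suffice. □

## 4 On thin classes the quantifier rank can be preserved

In this section the language is relational, and we write $\Phi_{n,\ell,q}$ for the class of formulas considered. Graph theoretic terms refer to the *Gaifman graph*, in which two distinct elements are adjacent if they occur together in a tuple of some relation.

Let $h\ge1$. Call $\mathcal K$ *$h$-thin* if for every $r$ there is a $t$ such that no member of $\mathcal K$ contains the following configuration: $h+1$ vertices, together with $t$ pairwise disjoint connected sets of at most $r$ other vertices each, where every set contains a neighbor of each of the $h+1$ vertices.

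This configuration gives a $K_{h+1,t}$ minor. So forests and outerplanar graphs are 1-thin, and planar graphs are 2-thin. Classes of bounded degree are also 1-thin.

**Theorem 4** *If $\mathcal K$ is $h$-thin, then $\Phi_{n,\ell,q}$ is easy on $\mathcal K$ with hypotheses $\Phi_{n,h\ell,q}$. In particular, on a 1-thin class it is easy with hypotheses from $\Phi_{n,\ell,q}$ itself.*

**Proof.** A *trace* of $\varphi$ on $M$ is a set $\{\mathbf a\in A^n:M'\models\varphi(\mathbf a,\mathbf b)\}$, where $M'$ is an elementary extension of $M$ and $\mathbf b$ lies in $M'$. The connection between traces and equivalence queries comes from [7]. We need it in the following form, which holds for every class $\mathcal K$.

**Lemma 5** *Let $\Phi$ be finite. Suppose that for every model $M$ of $\mathrm{Th}(\mathcal K)$, all traces on $M$ of formulas in $\Phi$ belong to $\mathcal C_\Psi(M)$. Then $\Phi$ is easy on $\mathcal K$ with hypotheses from a finite subset of $\Psi$.*

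**Proof of the lemma.** Consider a set of labelled examples, every finite part of which agrees with a member of $\mathcal C_\Phi(M)$. As $\Phi$ is finite, a single $\varphi\in\Phi$ serves for all finite parts. By compactness the whole set agrees with a trace of $\varphi$.

Suppose that the Littlestone dimension of $\mathcal C_\Phi(M)$ is unbounded on $\mathcal K$. Then some countable model of $\mathrm{Th}(\mathcal K)$ has an infinite mistake tree, in the sense that every finite path from the root agrees with a concept. Its infinite paths give uncountably many traces, whereas only countably many relations are definable. So the dimension is bounded.

Now add an $n$-ary predicate $X$. For each $k$, take the sentence saying that on any $k$ instances $X$ agrees with some concept of $\Phi$. For each $\psi\in\Psi$, take the sentence saying that $X$ is not a concept of $\psi$. By the first paragraph these sentences are inconsistent with $\mathrm{Th}(\mathcal K)$. A finite inconsistent subset provides a number $k$ and a finite subset of $\Psi$ to which (Q1) applies in every $M\in\mathcal K$. □

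Up to equivalence $\Phi_{n,\ell,q}$ is finite, so it remains to examine its traces. We use the decomposition of an elementary extension into components, as in the work of Podewski and Ziegler [22] and Ivanov [16].

Let $M\models\mathrm{Th}(\mathcal K)$ be infinite, since for finite $M$ every trace is a concept. Consider a trace given by a set $B$ of at most $\ell$ parameters in $M'\succ M$. We may take $M'$ to be $|A|^+$-saturated and strongly $|A|^+$-homogeneous. By a *component* we mean a connected component of the Gaifman graph of $M'$ with $A$ removed. For a component $T$, let $\partial T$ be the set of its neighbors in $A$.

First, $|\partial T|\le h$. Otherwise some finite connected subset of $T$ contains neighbors of $h+1$ fixed elements of $A$. This subset avoids every finite subset of $A$. By elementarity, $M$ contains infinitely many disjoint connected sets of the same size with the same property. This is impossible, because thinness is expressed by sentences of $\mathrm{Th}(\mathcal K)$.

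Second, given a component $T$ and finitely many components $T_1,\dots,T_m$, some automorphism fixing $A$ pointwise maps $T$ to a component different from all the $T_i$. To prove this, choose $c\in T$ and $c_i\in T_i$. Every element $x$ of $A$ satisfies all the formulas

> every path of length at most $r$ from $x$ to $c_i$ meets $\partial T_i$ $\quad(r\ge0,\ i\le m)$.

The type of $c$ over $A$ is finitely satisfiable in $A$. Hence it has a realization satisfying these formulas, and this realization lies in no $T_i$. Homogeneity gives the automorphism. Every tuple of a relation meets at most one component, so as in Section 3 we may exchange $T$ with its image and fix all other elements.

Let $U$ be the union of the components meeting $B$. Let $B'$ consist of $B\cap A$ and the sets $\partial T$ for these components. Then $B'\subseteq A$, $|B'|\le h\ell$ and $B\subseteq B'\cup U$. We show by induction on $k$ that, for tuples of $M'$ with no entry in $U$,
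$$\mathbf a\equiv_{k,B'}\mathbf a'\quad\text{implies}\quad\mathbf a\equiv_{k,B'\cup U}\mathbf a'.\tag{2}$$

If an atomic formula with a parameter from $U$ holds for one of the tuples, then every entry occurring in it belongs to $B'$. The other tuple has the same entries in these coordinates, so the formula holds for it too. This settles $k=0$.

For $k>0$, Duplicator answers a move in $U$ with the same element, and the induction hypothesis applies to $\mathbf a,\mathbf a'$. She answers a move outside $U$ by her strategy over $B'$. If that answer falls in $U$, she replaces it by its image under an exchange of its component with one that avoids $U$ and both tuples. The induction hypothesis then applies to the extended tuples.

Since $B'$ is finite and $M\prec M'$, the relation $\equiv_{q,B'}$ on $A^n$ is the same in both structures. By (2) the trace is a union of its classes. So it is a concept of $\Phi_{n,h\ell,q}$ in $M$, and Lemma 5 applies. □

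## 5 On monadically stable classes twice as many parameters suffice

A class $\mathcal K$ is *monadically stable* if every expansion by unary predicates of every model of $\mathrm{Th}(\mathcal K)$ has a stable theory. Nowhere dense classes of graphs are examples [1, 22].

**Theorem 6** *Let $\mathcal K$ be monadically stable, and let $\Phi$ be a finite set of formulas with at most $\ell$ parameters. Then there is a finite set $\Psi$ of formulas with at most $2\ell$ parameters such that $\Phi$ is easy on $\mathcal K$ with hypotheses $\Psi$.*

**Proof.** By Lemma 5 it suffices to define every trace on an infinite model $M$ of $\mathrm{Th}(\mathcal K)$ with $2\ell$ parameters from $M$. We work in a monster model with imaginaries. Independence means forking independence and is written $\perp$.

Besides the usual rules of forking, we use the following facts about stable theories (see Pillay [20, Chapter 1]). Types over algebraically closed sets are stationary, and the global nonforking extension of a type over $M$ is definable over $M$. An extension is nonforking exactly when it preserves all local ranks. A global type $p$ has a *canonical base* $e$: an automorphism fixes $p$ exactly when it fixes $e$ pointwise. The type $p$ is the unique global nonforking extension of $p|e$, and $e$ is definable over any infinite Morley sequence of $p$.

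Monadic stability enters through two results of Baldwin and Shelah [4]. They hold over any model, for elements of the home sort.

- *Triviality.* Two sets are independent if each element of the first is independent of each element of the second.
- *Transitivity.* Dependence is a transitive relation on the elements outside the model.

**Lemma 7** *Let $\mathbf b_1,\mathbf b_2$ be tuples that have the same type over $M$ and are independent over $M$. Let $p$ be the global nonforking extension of this type. Then every automorphism $\sigma$ fixing $\mathbf b_1$ and $\mathbf b_2$ fixes $p$.*

**Proof of the lemma.** First let $b_1,b_2$ be single elements. We may assume that they are outside $M$. Let $e$ be the canonical base of $p$, and put $p'=\sigma(p)$ and $e'=\sigma(e)$. Both $b_1$ and $b_2$ realize $p|e$, so both realize $p'|e'$.

Take a Morley sequence $c_0,c_1,\dots$ of $p'$ over $Me'b_1b_2$. By transitivity, $c_0$ cannot depend over $M$ on both $b_1$ and $b_2$. Choose $i$ with $b_i\perp_Mc_0$. By indiscernibility, $b_i\perp_Mc_j$ for all $j$. By triviality, $b_i$ is independent of the whole sequence, and therefore $b_i\perp_Me'$.

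Thus $b_i$ realizes $p|Me'$, and so $p$ extends $p'|e'$. The conjugate types $p$ and $p'$ have the same local ranks, and these are the ranks of $p'|e'$. Hence $p$ is a nonforking extension of $p'|e'$, which means $p=p'$.

Now consider tuples. Let $E\subseteq M^{eq}$ be the union of the canonical bases of the restrictions of $p$ to single coordinates. By the first part, $\sigma$ fixes $E$ pointwise. Every entry $b$ of $\mathbf b_1$ satisfies $b\perp_EM$.

Choose a model $M_1$, conjugate to $M$ over $E$, with $M_1\perp_EM\mathbf b_1$. For each entry $b$ we have $M\perp_Eb$ and $M\perp_{Eb}M_1$, and hence $M\perp_{M_1}b$. Triviality over $M_1$ gives $M\perp_{M_1}\mathbf b_1$. Together with $M\perp_EM_1$, this gives $M\perp_E\mathbf b_1$.

It follows that $p$ is the unique global nonforking extension of $\mathrm{tp}(\mathbf b_1/\mathrm{acl}^{eq}(E))$. Since $\sigma$ fixes $\mathbf b_1$ and maps $\mathrm{acl}^{eq}(E)$ onto itself, it maps this type to itself. So it fixes $p$. □

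Consider the trace of $\varphi(\mathbf x,\mathbf b_1)$ on $M$, and choose $\mathbf b_2$ and $p$ as in the lemma. The set
$$\{\mathbf a:\varphi(\mathbf a,\mathbf y)\in p\}$$
is defined by a formula $\chi(\mathbf x)$ over $M$, and its intersection with $A^n$ is the trace. By Lemma 7 this definable set is invariant under the automorphisms fixing $\mathbf b_1\mathbf b_2$. It is therefore defined by a formula $\psi(\mathbf x,\mathbf b_1,\mathbf b_2)$ with no other parameters. The sentence
$$\exists\mathbf y_1\exists\mathbf y_2\,\forall\mathbf x\,\bigl(\psi(\mathbf x,\mathbf y_1,\mathbf y_2)\leftrightarrow\chi(\mathbf x)\bigr)$$
holds in the monster model, and hence in $M$. So the trace is definable in $M$ with at most $2\ell$ parameters. □

## 6 Twice as many parameters can be necessary

Call a class of finite graphs *closed* if it contains the one-vertex graph and is closed under subgraphs, disjoint unions, and gluing two disjoint members at one vertex. Forests, outerplanar graphs, planar graphs and graphs of treewidth at most two all form closed classes.

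**Theorem 8** *Let $\mathcal K$ be closed and not 1-thin. There is a $k\ge2$ such that, for every $\ell\ge1$, the formula*
$$\varphi(x,\mathbf y)=\bigvee_{j=1}^{\ell}\mathrm{dist}(x,y_j)\le k-1$$
*is not easy on $\mathcal K$ with any finite set of hypothesis formulas having fewer than $2\ell$ parameters. For planar graphs and for graphs of treewidth at most two one can take $k=2$, so that $\varphi$ is quantifier free.*

**Proof.** Let $\Theta_{k,t}$ consist of two *poles* joined by $t$ internally disjoint paths of length $k$. As $\mathcal K$ is not 1-thin, its members contain pairs of vertices joined by arbitrarily many internally disjoint paths of bounded length. Hence there is a $k\ge2$ with $\Theta_{k,t}\in\mathcal K$ for all $t$. For the two classes named in the theorem, $k=2$ has this property.

Let $\Psi$ be a finite set of formulas with fewer than $2\ell$ parameters. By Gaifman's theorem [12] there is a $\rho$ such that no formula of $\Psi$ distinguishes two tuples of a graph whose $\rho$-neighborhoods are isomorphic. Given $t\ge2$, we construct a graph in $\mathcal K$ on which at least $t$ queries are needed.

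Start with a copy $\Theta_0$ of $\Theta_{k,t}$, with poles $u,v$. Keep gluing on fresh copies, each at a single vertex, to obtain a locally finite infinite graph $H$ with the following property: for each vertex $c$ of $H$ and each vertex $\gamma$ of $\Theta_{k,t}$, exactly three copies contain $c$ in the role of $\gamma$. The *side* of a copy at $c$ is the component of $H-c$ containing the rest of that copy. If $c$ has the same role in two copies, then an automorphism of $H$ exchanges their sides and fixes all other vertices. Put
$$X=\{x:\mathrm{dist}(x,u)\le k-2\}\cup\{v\}.$$

We claim that for every vertex $w$ there are an automorphism $\tau$ fixing $w$ and a pole $x\in\{u,v\}$ such that
$$\tau(x)\notin X\quad\text{and}\quad\mathrm{dist}(\tau(x),u)\le2k.\tag{3}$$
Let $c$ be the vertex of $\Theta_0$ nearest to $w$. Then $w$ is not in the side of $\Theta_0$ at $c$. Of the two other copies in which $c$ has the same role, choose one whose side does not contain $w$. Let $\tau$ exchange this side with that of $\Theta_0$. If $c\ne v$, then $\tau(v)\ne v$ and
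$$\mathrm{dist}(\tau(v),u)=\mathrm{dist}(v,c)+\mathrm{dist}(c,u)=k,$$
so $x=v$ works. If $c=v$, then $\mathrm{dist}(\tau(u),u)=2k$, so $x=u$ works.

Let $G_0$ be the union of the copies that contain a vertex within distance $2k+3\rho+1$ of $u$. It belongs to $\mathcal K$, and its distances agree with those of $H$. Let $G$ be the disjoint union of $\ell$ copies of $G_0$, and let $X^*$ be the union of the corresponding copies of $X$.

The set $X^*$ is not in $\mathcal C_\Psi(G)$. Indeed, for any tuple $\mathbf b$ of fewer than $2\ell$ parameters, some copy of $G_0$ contains at most one parameter. If it contains a parameter $w$ within distance $2k+2\rho+1$ of $u$, apply (3) to $w$. Otherwise apply (3) with $u$ in place of $w$. In that case every parameter is at distance more than $2\rho+1$ from both $x$ and $\tau(x)$. In both cases $(x,\mathbf b)$ and $(\tau(x),\mathbf b)$ have isomorphic $\rho$-neighborhoods in $G$, although $x\in X^*$ and $\tau(x)\notin X^*$.

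Finally, let $b_i$ be the neighbor of $u$ on the $i$-th path of $\Theta_0$. Let $Z_i$ be the set of vertices of $G_0$ whose nearest vertex in $\Theta_0$ is an inner vertex of this path. The sets $Z_1,\dots,Z_t$ are pairwise disjoint, and for $x\notin Z_i$,
$$\mathrm{dist}(x,b_i)=\min\{\mathrm{dist}(x,u)+1,\ \mathrm{dist}(x,v)+k-1\}.$$
So the concept of $\varphi$ whose parameters are the $\ell$ copies of $b_i$ agrees with $X^*$ outside the copies of $Z_i$. Label all vertices of $G$ according to $X^*$. Each of these examples contradicts at most one of the $t$ concepts, and (Q2) completes the proof. □

The results combine into a classification. Let $\lambda_{\mathcal K}(\ell)$ be the least $m$ such that every finite set of formulas with at most $\ell$ parameters is easy on $\mathcal K$ with a finite set of hypothesis formulas having at most $m$ parameters. Put $\lambda_{\mathcal K}(\ell)=\infty$ if there is no such $m$.

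**Corollary 9** *Let $\ell\ge1$.*

*(a) If $\mathcal K$ is a class of relational structures closed under substructures, then $\lambda_{\mathcal K}(\ell)\le2\ell$ when $\mathcal K$ is monadically stable, and $\lambda_{\mathcal K}(\ell)=\infty$ otherwise.*

*(b) If $\mathcal K$ is a closed class of graphs, then*
$$\lambda_{\mathcal K}(\ell)=\begin{cases}\ell&\text{if }\mathcal K\text{ is 1-thin},\\ 2\ell&\text{if }\mathcal K\text{ is nowhere dense and not 1-thin},\\ \infty&\text{if }\mathcal K\text{ is not nowhere dense}.\end{cases}$$

**Proof.** The upper bound in (a) is Theorem 6. Braunfeld and Laskowski [6, Theorem 1.1] proved that a class as in (a) is monadically stable if all models of its theory are stable. Otherwise some model has an unstable formula, and this formula can be chosen with a single parameter, since stability can be tested on 1-types. Its Littlestone dimension is infinite in that model, and hence unbounded on $\mathcal K$. This proves (a).

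A class of graphs closed under subgraphs is stable exactly when it is nowhere dense [1]. So the last two cases of (b) follow from (a) and Theorem 8. In the first case, Theorem 4 gives $\lambda_{\mathcal K}(\ell)\le\ell$. For the reverse inequality, take a set of $\ell$ vertices in the edgeless graph with $2\ell$ vertices. It is definable with $\ell$ parameters but not with fewer, and the last query must equal the target. □

In particular, on planar graphs $2\ell$ parameters suffice with no increase in quantifier rank, by Theorem 4, while $2\ell-1$ parameters do not suffice with any bounded quantifier rank.
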